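\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\lstar}{\ell^\star}
\DeclareMathOperator{\LL}{LL}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Wealth}{Wealth}

\title{Betting Tests with Side Information:\\ An Entropy Characterization of the Cost of Adaptation}
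\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequential test that does not know the alternative needs more observations than one that does. For a bounded scalar payoff, this cost of adaptation is an iterated logarithm of the optimal bet, and a suitable prior attains it. In many applications, however, the bet depends on side information, so the unknown is a function. What is the cost then, and can a prior still attain it?
We consider bounded payoffs and i.i.d.\ alternatives whose log-optimal bet lies in a given class. The class is arbitrary, provided that it is separable, closed under shrinking, and bounded away from the bets that risk all the wealth. We prove that a regular cost function is attainable, uniformly over these alternatives as the error probability tends to zero, if and only if it asymptotically dominates a scale-free packing entropy of the class, with constant one. A single betting strategy attains all such costs without knowing the law of the side information or of the noise.
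For a constant effect on an unknown subgroup, only four cases occur: the cost is one iterated logarithm, two iterated logarithms, of logarithmic order, or infinite. For halfspaces in dimension $d\geq2$, locating a subgroup of mass $p$ costs $\lfloor d/2\rfloor\ln(1/p)$. Finally, already for thresholds on the line, no prior attains any cost. The same is true of every test that ignores the order of the observations and remains valid for adaptively chosen side information.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider a trial that assigns each patient to one of two treatments by a fair coin. If the treatments are equivalent, the outcome multiplied by the sign of the coin is a fair payoff, whatever we know about the patient. We can bet on this payoff and reject the hypothesis once our wealth has grown by a factor $1/\alpha$. The false-alarm probability is then at most $\alpha$~\citep{Ville39}. If one treatment helps only some patients, we should bet only on those patients. Usually, we know neither who they are nor how large the effect is.

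More generally, in round $n$ we see side information $U_n$, choose a bet, and receive a payoff $Z_n\in[-1,1]$. A fixed betting function $f$ produces the wealth
\begin{equation}
\label{eq:wealth}
\Wealth_n(f):=\prod_{i=1}^n\bigl(1+f(U_i)Z_i\bigr)\,.
\end{equation}
Under an i.i.d.\ alternative $Q$, the oracle bet $f_Q$ maximizes the expected logarithmic growth, with value $\lstar_Q$. A test that knows $f_Q$ rejects after about $\ln(1/\alpha)/\lstar_Q$ observations, and no valid test is faster in expectation.

\citet{Orabona26} determined the price of not knowing the oracle bet when there is no side information, so that the bet is a number $\beta_Q^\star$. If the initial wealth is spread over the bets with a Robbins-type prior, the expected rejection time is asymptotic to
\begin{equation}
\label{eq:scalar}
\frac{\ln(1/\alpha)+\LL(|\beta_Q^\star|)}{\lstar_Q},\qquad \LL(x):=\ln\max\{1,\ln(1/x)\},
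\end{equation}
uniformly over the alternatives as $\alpha\to0$. He also showed that the coefficient of $\LL$ cannot be lowered. The uniformity is essential, because at a fixed alternative the second term is a constant and disappears in the limit.

With side information, the oracle bet ranges over a class $\cF$ of functions, and two new difficulties arise. First, testing is often easier than estimation, so it is not clear which measure of complexity should replace $\LL$. Second, the distance between two betting functions depends on the unknown law of the side information. A prior must be chosen before we learn this law, and learning it takes observations. This leads to our question: \emph{which adaptation costs can be attained over a given class of bets, and by which tests?}

We answer the first part for every separable class that is closed under shrinking and takes values in $[-\kappa,\kappa]$ for some $\kappa<1$. The alternatives are all i.i.d.\ laws whose oracle bet is in the class. Let $b_Q$ be the root-mean-square size of $f_Q$, defined in Section~\ref{sec:setting}. Call a function $c$ attainable if some valid test satisfies
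\begin{equation}
\label{eq:goal}
\E_Q[\tau_\alpha]\leq(1+o(1))\,\frac{\ln(1/\alpha)+c(b_Q)}{\lstar_Q}
\end{equation}
uniformly over the alternatives as $\alpha\to0$. Let $H(b,\epsilon)$ be the logarithm of the largest number of bets of size at least $b$ that differ pairwise by a fraction $\epsilon$ of their size. Under a mild regularity condition on $c$, Theorem~\ref{thm:main} states that
\[
c\text{ is attainable}\quad\Longleftrightarrow\quad
\limsup_{b\downarrow0}\ \frac{H(b,\epsilon)}{c(b)}\leq1\quad\text{for every }\epsilon\in(0,1/2]\,.
\]
Necessity holds because a test with a small error probability has to identify the oracle bet before it rejects. For sufficiency, we show that a near-optimal prior can be learned in a vanishing fraction of the time needed to use it. The resulting strategy depends on neither $\alpha$ nor $c$.

Section~\ref{sec:subgroups} applies the characterization to bets $\beta\ind_A$ on an unknown subgroup $A$. There are four possible regimes, determined by the combinatorics of the family of subgroups (Theorem~\ref{thm:regimes}). For example, an unknown threshold exactly doubles the cost in \eqref{eq:scalar}. For halfspaces in $\R^d$ with $d\geq2$, the numerator of \eqref{eq:goal} can be taken to be
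\[
\ln(1/\alpha)+\LL(|\beta|)+\lfloor d/2\rfloor\ln(1/p),
\]
where $p$ is the mass of the subgroup, and none of the coefficients can be lowered (Corollary~\ref{cor:halfspaces}).

Finally, Section~\ref{sec:order} shows that choosing a prior is no longer the right design problem. Already for thresholds, every prior is asymptotically no better, in the worst case, than discarding the side information (Theorem~\ref{thm:order}). This extends to all tests that ignore the order of the observations and are valid for adaptively chosen side information. Among tests with this validity, the optimal ones must use the order of data that are i.i.d.\ under every alternative.

\section{Related work}
\label{sec:related}

The iterated-logarithm cost of testing near the null goes back to \citet{Farrell64} and \citet{RobbinsS74}, and \citet{AgrawalRR26} extend it to nonparametric hypotheses. At a fixed alternative, \citet{WaudbySmithSJ26} obtain the oracle's expected time from sublinear portfolio regret. \citet{Ramdas26} and \citet{DegenneS26} develop the fixed-alternative theory for general hypotheses. The closest work to ours is \citet{Orabona26}. We take from it the uniform criterion and the decomposition of the expected time into a confidence term and a mutual information.

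\paragraph{Betting with side information.}
\citet{CoverO96} introduced universal portfolios with finitely many side-information states. \citet{BhattK21} and \citet{BhattRK23} treat infinite classes by mixing over covers built from past side information. \citet{WuS26} study the size of sequential covers when the law of the side information is unknown. Learned betting functions also underlie the two-sample tests of \citet{ShekharR24} and \citet{PodkopaevR23}.

\paragraph{Entropy and learning theory.}
Metric entropy determines rates of estimation~\citep{LeCam73,YangB99}, while rates of testing are often faster~\citep{IngsterS03}. Logarithmic penalties for locating a small set are familiar from fixed-sample scan statistics~\citep{DumbgenS01,AriasCastroCD11}.

Our strategy builds a cover by running a learner on many labelings of an unlabeled sample, as in \citet{HopkinsKLM22}. The learner is the one-inclusion predictor of \citet{HausslerLW94}, in its version for partial and real-valued functions~\citep{BartlettL98,AlonHHM21}. What we add is control of the size of the cover to first order, from a sample that is much smaller than the one needed for estimation.

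\section{Setting}
\label{sec:setting}

We observe $(U_1,Z_1),(U_2,Z_2),\ldots$ in $\cU\times[-1,1]$, where $\cU$ is a measurable space. The null $\cP_0$ consists of all laws of this sequence such that
\[
\E[Z_n\mid U_1,Z_1,\ldots,U_{n-1},Z_{n-1},U_n]=0\qquad(n\geq1)\,.
\]
A \emph{level-$\alpha$ family} is a family $(\tau_\alpha)_{\alpha\in(0,1/2]}$ of stopping times of the observations with $\Pr_P\{\tau_\alpha<\infty\}\leq\alpha$ for all $P\in\cP_0$.

\paragraph{Betting tests.}
A \emph{bet} is a measurable function $\cU\to[-1,1]$. A \emph{betting strategy} chooses a bet $g_n$ from the first $n-1$ observations and has wealth $\Wealth_n:=\prod_{i\leq n}(1+g_i(U_i)Z_i)$. This is a nonnegative martingale under the null. By Ville's inequality, its rejection times $\inf\{n:\Wealth_n\geq1/\alpha\}$ form a level-$\alpha$ family. Averaging the wealths of several strategies gives another strategy. In particular, a prior $F$ on bets gives the wealth $\int\Wealth_n(f)\,\mathrm dF(f)$.

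\paragraph{Models and alternatives.}
Fix $\kappa\in(0,1)$, and write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm. A \emph{model} is a class $\cF$ of bets with values in $[-\kappa,\kappa]$, not all zero, with two properties. It is \emph{closed under shrinking}: $tf\in\cF$ for $f\in\cF$ and $t\in[0,1]$. It is also \emph{separable}: some countable $\cF_0\subseteq\cF$ is dense in $\cF$ in $L^2(\nu)$ for every probability measure $\nu$ on $\cU$. We use separability only for measurability.

For a law $Q$ on $\cU\times[-1,1]$, let $\ell_Q(g):=\E_Q[\ln(1+g(U)Z)]$, and let $\lstar_Q$ be its supremum over \emph{all} bets. The alternative class $\cQ(\cF)$ consists of the laws for which $\lstar_Q>0$ and the supremum is attained at some $f_Q\in\cF$. Under an alternative, the observations are i.i.d. Define
\[
v_Q:=\E_Q[Z^2],\qquad \nu_Q(B):=\frac{\E_Q[Z^2\ind_B(U)]}{v_Q},\qquad b_Q:=\|f_Q\|_{\nu_Q}\,.
\]
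For a constant oracle bet, $b_Q$ is its absolute value. For payoffs in $\{-1,1\}$, we have $f_Q(u)=\E_Q[Z\mid U=u]$, and $\nu_Q$ is the law of $U$. We make no other assumption on $Q$. In particular, $v_Q$ can be arbitrarily small.

\section{Main results}
\label{sec:main}

The complete proofs for this section are in Appendix~\ref{app:main}.

\subsection{Attainable adaptation costs}

We start by making \eqref{eq:goal} precise.
\begin{definition}[Attainable cost]
\label{def:cost}
A \emph{cost} is a nonincreasing function $c:(0,1]\to[0,\infty)$ such that $c(b)\to\infty$ as $b\downarrow0$ and $\lim_{\theta\uparrow1}\limsup_{b\downarrow0}c(\theta b)/c(b)=1$. A level-$\alpha$ family \emph{attains} $c$ over $\cF$ if
\begin{equation}
\label{eq:attain}
\limsup_{\alpha\downarrow0}\ \sup_{Q\in\cQ(\cF)}\ \frac{\lstar_Q\,\E_Q[\tau_\alpha]}{\ln(1/\alpha)+c(b_Q)}\leq1\,.
\end{equation}
\end{definition}
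Positive multiples of $\LL(b)$, of $\ln(1/b)$, and of negative powers of $b$ are costs. Next, we define the complexity of a model. A bet retains most of the oracle growth when its error is small compared with the oracle bet, so we measure accuracy in relative terms.

\begin{definition}[Scale-free entropy]
\label{def:entropy}
Let $\epsilon\in(0,1/2]$. A finite set of bets with positive norms is \emph{$(\nu,\epsilon)$-separated} if any two of its members satisfy
\[
\|f-g\|_\nu\geq\epsilon\max\{\|f\|_\nu,\|g\|_\nu\}\,.
\]
Let $N(b,\epsilon)$ be the supremum, over probability measures $\nu$, of the sizes of the $(\nu,\epsilon)$-separated subsets of $\{f\in\cF:\|f\|_\nu\geq b\}$. Set $H(b,\epsilon):=\ln\max\{1,N(b,\epsilon)\}$. The \emph{index} of $\cF$ with respect to a cost $c$ is
\[
a(\cF,c):=\sup_{0<\epsilon\leq1/2}\ \limsup_{b\downarrow0}\ \frac{H(b,\epsilon)}{c(b)}\,.
\]
\end{definition}

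\begin{theorem}
\label{thm:main}
Let $\cF$ be a model. A cost $c$ is attainable over $\cF$ if and only if $a(\cF,c)\leq1$. Moreover, there is one deterministic betting strategy, depending on neither $\alpha$ nor $c$, that attains every attainable cost.
\end{theorem}

Thus, when $0<a(\cF,c)<\infty$, the smallest attainable multiple of $c$ is $a(\cF,c)\,c$. The theorem follows from two nonasymptotic bounds. The first applies to all tests, including those that are valid only for i.i.d.\ nulls and know the law of the side information.

\begin{theorem}
\label{thm:lower}
Let $S\subseteq\cF$ be $(\nu,\epsilon)$-separated, with $M:=|S|\geq2$. Let $Q_f$ be the law with $U\sim\nu$, $Z\in\{-1,1\}$, and $\E[Z\mid U]=f(U)$, and let $P:=Q_0$. If $\alpha\leq M^{-32/\epsilon^2}$, every stopping time with $\Pr_P\{\tau<\infty\}\leq\alpha$ satisfies
\[
\frac1M\sum_{f\in S}\lstar_{Q_f}\E_{Q_f}[\tau]\geq\ln\frac1\alpha+\ln M-\frac32\,.
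\]
\end{theorem}
\begin{proof}[Proof sketch]
As in \citet{Orabona26}, the left side is at least $\ln(1/\alpha)$ plus the information that the stopped data carry about $f$. Under $Q_f$, validity forces the test to wait for order $\ln(1/\alpha)/\|f\|_\nu^2$ observations. By then, maximum likelihood distinguishes $f$ from every bet at relative distance $\epsilon$, so the information is nearly $\ln M$.
\end{proof}

\begin{theorem}
\label{thm:upper}
Let $\cF$ be a model with $H(b,\epsilon)<\infty$ for all $b,\epsilon$. There is a deterministic betting strategy with the following property. For each $\zeta\in(0,1/2)$, there are $\epsilon\in(0,1/2]$ and $C<\infty$ such that, for all $Q\in\cQ(\cF)$ and $\alpha\in(0,1/2]$,
\[
\lstar_Q\,\E_Q[\tau_\alpha]\leq(1+\zeta)\ln\frac1\alpha+H\bigl((1-\zeta)b_Q,\epsilon\bigr)+\zeta H(b_Q/4,\epsilon)+C\,.
\]
\end{theorem}
\begin{proof}[Proof sketch]
If we knew $\nu_Q$, we would spread our wealth over a maximal separated set at each scale $b$. We can sample from $\nu_Q$ by keeping $U_n$ with probability $Z_n^2$. However, waiting for $m$ such samples forfeits order $mb^2$ of log wealth. A direct uniform-convergence argument asks for $mb^2$ of order $H$, which would spoil the constant. We can afford only $mb^2\approx\delta H$ with $\delta$ small.

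We therefore approximate the oracle bet in two steps. A one-inclusion predictor locates it within a band of small width $\eta$, except on a set of mass much smaller than $b^2$. This needs only $mb^2=O(1)$. We then clip a member of an empirical cover to this band. The clipped errors have range $O(\eta)$, so they concentrate once $mb^2$ is of order $\eta^2H$. The predictor needs the values of $f_Q$ on its sample, which we do not observe. We enumerate them, and show that each member of the cover is compatible with only a bounded number of choices. Finally, closure under shrinking implies that mixing over the scales costs no more than what $H$ already counts.
\end{proof}

\subsection{Comparison with earlier bounds}
\label{sec:comparison}

For constant bets, $N(b,\epsilon)$ has order $\ln(1/b)$, and Theorem~\ref{thm:main} returns the optimal cost in \eqref{eq:scalar}. In that case, \citet{Orabona26} also covers oracle bets at the endpoints of the admissible range, which our assumption $\kappa<1$ excludes. For larger classes, a regret bound of order $\ln n$ leads to an additive term of order $\ln(1/\lstar_Q)$. Such a term can be exponentially larger than the optimal cost, and it diverges when the variance vanishes.

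Theorem~\ref{thm:main} does not contradict the fact that testing can be easier than estimation. At a fixed $\alpha$, a test may reject long before it can identify the alternative, and we make no optimality claim there. Criterion \eqref{eq:attain} also includes the levels at which $\ln(1/\alpha)$ is a large multiple of the entropy. At those levels, Theorem~\ref{thm:lower} shows that the entire entropy must be paid. Smooth classes illustrate this point, and show that a smallest attainable cost need not exist.

\begin{corollary}
\label{cor:lipschitz}
Let $\cF$ consist of the $1$-Lipschitz functions $[0,1]^d\to[-\kappa,\kappa]$. A cost $c$ is attainable if and only if $b^dc(b)\to\infty$ as $b\downarrow0$.
\end{corollary}

\section{Effects on an unknown subgroup}
\label{sec:subgroups}

We now return to the example of the introduction. The proofs are in Appendix~\ref{app:subgroups}. Let $\cA$ be a family of measurable sets, not all empty, and suppose that
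\[
\cF_\cA:=\{\beta\ind_A:|\beta|\leq\kappa,\ A\in\cA\}
\]
is separable. Points $u_1,\ldots,u_n$ and sets $A_1,\ldots,A_n\in\cA$ form a \emph{star} if $u_i\in A_j$ exactly when $i=j$. They form a \emph{chain} if $u_i\in A_j$ exactly when $i\leq j$. We say that $\cA$ has \emph{long} stars, or long chains, if it has them for every $n$. These patterns also appear in active learning~\citep{HannekeY15} and in extremal set theory~\citep{BaloghB05}.

\begin{theorem}
\label{thm:regimes}
For the model $\cF_\cA$, exactly one of the following cases holds. The estimates are for each fixed $\epsilon\in(0,1/2]$, as $b\downarrow0$.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt,topsep=2pt]
\item $\cA$ has neither long stars nor long chains. Then $H(b,\epsilon)=\LL(b)+O(1)$, so $a\LL(b)$ is attainable if and only if $a\geq1$.
\item $\cA$ has long chains but not long stars. Then $H(b,\epsilon)=2\LL(b)+O(1)$, so $a\LL(b)$ is attainable if and only if $a\geq2$.
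\item $\cA$ has long stars and finite VC dimension $d$. Then
\[
2\ln(1/b)-O(1)\leq H(b,\epsilon)\leq(2d+o(1))\ln(1/b),
\]
so the smallest $a$ for which $a\ln(1/b)$ is attainable lies in $[2,2d]$.
\item $\cA$ has infinite VC dimension. Then no cost is attainable.
\end{enumerate}
\end{theorem}

Finite families belong to case (i), thresholds $(-\infty,t]$ to case (ii), and intervals to case (iii). There is nothing between these cases. For instance, no family of subgroups has optimal cost $3\LL(b)$ or $\sqrt{\ln(1/b)}$.

An oracle bet can be small because the effect is weak or because the subgroup is rare. Our construction can charge these two causes separately.

\begin{corollary}
\label{cor:halfspaces}
Let $\cA$ be the closed halfspaces of $\R^d$, with $d\geq2$. For $Q\in\cQ(\cF_\cA)$, write $f_Q=\beta_Q\ind_A$ and $p_Q:=\nu_Q(A)$. There is a betting strategy such that
\[
\limsup_{\alpha\downarrow0}\ \sup_{Q\in\cQ(\cF_\cA)}\
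\frac{\lstar_Q\,\E_Q[\tau_\alpha]}{\ln(1/\alpha)+\LL(|\beta_Q|)+\lfloor d/2\rfloor\ln(1/p_Q)}\leq1\,.
\]
If any of the three coefficients in the denominator is decreased, no level-$\alpha$ family satisfies this bound.
\end{corollary}

The coefficient $\lfloor d/2\rfloor$ is less than half the VC dimension. It reflects the number of \emph{small} subsets that halfspaces can cut from a finite set~\citep{ClarksonS89}, as in the shallow packing bounds of \citet{DuttaEG16}.

\section{Tests that ignore the order of the observations}
\label{sec:order}

Call a test \emph{order-invariant} if it stops at the first $n$ such that $(U_i,Z_i)_{i\leq n}\in R_n$, where each $R_n$ is a fixed measurable set invariant under permutations of the $n$ pairs. By \eqref{eq:wealth}, every prior gives an order-invariant test, even if the prior depends on $\alpha$ and charges bets outside $\cF$. So does subtracting a symmetric regret bound from the best log wealth in hindsight, as in \citet{OrabonaJ24}.

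For $\beta\in(0,\kappa]$ and $p\in(0,1)$, let $\cQ_{\beta,p}$ be the set of laws with $Z\in\{-1,1\}$, $\E[Z\mid U]=\beta\ind_A(U)$, and $\Pr\{U\in A\}=p$ for some $A\in\cA$. All of them have $b_Q=\beta\sqrt p$ and $\lstar_Q=p\kl(\beta)$, where
\[
\kl(x):=\frac{1+x}2\ln(1+x)+\frac{1-x}2\ln(1-x)=\sum_{k\geq1}\frac{x^{2k}}{2k(2k-1)}\,.
\]
A bettor who discards the side information sees signs with mean $p\beta$, and has optimal growth $\kl(p\beta)\leq p^2\kl(\beta)=p\lstar_Q$.

\begin{theorem}
\label{thm:order}
Suppose that $\cA$ has long chains, and fix $\beta\in(0,\kappa]$ and $p\in(0,1)$. Every order-invariant level-$\alpha$ family for the null $\cP_0$ satisfies
\[
\liminf_{\alpha\downarrow0}\ \sup_{Q\in\cQ_{\beta,p}}\ \frac{\E_Q[\tau_\alpha]}{\ln(1/\alpha)}\geq\frac1{\kl(p\beta)}\,.
\]
Consequently, for such a family and the model $\cF_\cA$, the left side of \eqref{eq:attain} is infinite for every cost $c$.
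\end{theorem}
\begin{proof}[Proof sketch]
Following the use of Ramsey's theorem by \citet{AlonLMM19}, we restrict the side information to a subchain on which the test sees only the sorted sequence of payoffs. We then choose the side information by a randomized bisection, in the spirit of \citet{BenEliezerY20}. This arranges i.i.d.\ signs with mean $p\beta$ so that, at each time, the sorted sequence has exactly its law under an alternative. The same bisection applied to fair signs is a null. Hence, the test can collect evidence only at rate $\kl(p\beta)$. Appendix~\ref{app:order} gives the details.
\end{proof}

The proof uses a null with adaptively chosen side information. Tests based on priors are automatically valid under such nulls, so the conclusion applies to them even if we care only about i.i.d.\ data.

\section{Conclusion}
\label{sec:conclusion}

For the models of Section~\ref{sec:setting}, the cost of uniform adaptation as $\alpha\to0$ is the scale-free entropy of the class of bets, with constant one. The iterated logarithm of the scalar problem is the case in which only the size of the bet is unknown. Ignorance of the law of the side information adds nothing to the leading worst-case cost, although it can rule out every fixed prior.

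Several questions remain. Our strategy has large constants, and we do not claim that it is computationally efficient. We have also assumed that the oracle bet belongs to the model and stays away from $\pm1$. It would be interesting to remove these assumptions, and to characterize the models for which a fixed prior suffices.

\appendix

\section{Proofs of Section~\ref{sec:main}}
\label{app:main}

In all the proofs, $L:=\ln(1/\alpha)$. The constant $C$ may change from line to line. It may depend on $\cF$, $\kappa$, the cost, and fixed accuracy parameters, but not on $Q$, $\alpha$, $\nu$, or $b$. For $\cG\subseteq\cF$ and an interval $I$, let $N_\cG(I,\epsilon)$ be the supremum over $\nu$ of the sizes of the $(\nu,\epsilon)$-separated subsets of $\{g\in\cG:\|g\|_\nu\in I\}$. Set $H_\cG(b,\epsilon):=\ln\max\{1,N_\cG([b,1],\epsilon)\}$.

We use two elementary facts. First, if $S$ is a maximal $(\nu,\epsilon)$-separated subset of a class of bets with positive norms, every $g$ in the class has some $h\in S$ with
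\begin{equation}
\label{eq:cover}
\|g-h\|_\nu\leq\epsilon\max\{\|g\|_\nu,\|h\|_\nu\}\leq2\epsilon\|g\|_\nu\,.
\end{equation}
Second, $\{0,1\}^n$ contains at least $e^{n/8}$ vectors at pairwise Hamming distance at least $n/4$. This is the Gilbert--Varshamov bound, which follows from greedy selection and Hoeffding's inequality.

\subsection{Proof of Theorem~\ref{thm:lower}}

We may assume that all the expectations are finite. The likelihood ratio of $Q_f$ to $P$ after $n$ observations is $\Wealth_n(f)$. Write $\|\cdot\|$ for $\|\cdot\|_\nu$, and set $n_f:=\lfloor L/(2\|f\|^2)\rfloor$.

\paragraph{The test does not stop early.}
We have $\E_P[\Wealth_n(f)^2]=(1+\|f\|^2)^n$. Change of measure and Cauchy--Schwarz give
\[
\Pr_{Q_f}\{\tau\leq n_f\}\leq\sqrt{\alpha e^{L/2}}=\alpha^{1/4}\leq1/M\,.
\]

\paragraph{The stopped data identify the bet.}
For $x,y\in(-1,1)$, the inequality $(\sqrt s-\sqrt t)^2\geq(s-t)^2/(2s+2t)$ gives
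\[
1-\frac12\sum_{z=\pm1}\sqrt{(1+xz)(1+yz)}
=\frac14\sum_{z=\pm1}\bigl(\sqrt{1+xz}-\sqrt{1+yz}\bigr)^2
\geq\frac{(x-y)^2}8\sum_{z=\pm1}\frac1{2+(x+y)z}\geq\frac{(x-y)^2}8\,.
\]
Hence, $e^{n\|f-g\|^2/8}\sqrt{\Wealth_n(g)/\Wealth_n(f)}$ is a nonnegative supermartingale under $Q_f$. For $g\in S\setminus\{f\}$ and $n>n_f$, separation gives $n\|f-g\|^2/8\geq\epsilon^2L/16\geq2\ln M$. By Ville's inequality,
\[
\Pr_{Q_f}\{\exists n>n_f:\Wealth_n(g)\geq\Wealth_n(f)\}\leq M^{-2}\,.
\]
So, a maximizer of $\Wealth_\tau(g)$ over $g\in S$ equals $f$ with $Q_f$-probability at least $1-2/M$.

\paragraph{The two costs add.}
Let $Q_f^\tau$ and $P^\tau$ be the laws of the stopped history, with an extra symbol for $\tau=\infty$. Let $\overline Q^\tau$ be the average of the $Q_f^\tau$. The log likelihood increments are bounded, so Wald's identity gives $\KL(Q_f^\tau\|P^\tau)=\lstar_{Q_f}\E_{Q_f}[\tau]$. Moreover,
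\[
\frac1M\sum_{f\in S}\KL(Q_f^\tau\|P^\tau)=\KL(\overline Q^\tau\|P^\tau)+\frac1M\sum_{f\in S}\KL(Q_f^\tau\|\overline Q^\tau)\,.
\]
The first term on the right is at least $L$, by data processing through the event $\{\tau<\infty\}$. The second is the mutual information between a uniformly chosen $f$ and the stopped history. By Fano's inequality, it is at least $(1-2/M)\ln M-\ln2\geq\ln M-3/2$. \qed

\subsection{Learning a list of bets}
\label{app:list}

Assume that $H(b,\epsilon)$ is always finite. Fix $\delta\in(0,1/10]$, and define
\begin{equation}
\label{eq:parameters}
\eta:=\frac{\delta^2}{50},\qquad
D:=1+\frac{24}\eta\ln\bigl(1+N(\eta/4,\eta/2)\bigr),\qquad
K:=\frac{64D}{\delta^2},\qquad
\epsilon:=\frac\eta{30\sqrt K}\,.
\end{equation}
These choices give
\begin{equation}
\label{eq:small}
5\epsilon\leq3\epsilon/\eta\leq\delta/20\qquad\text{and}\qquad5\epsilon\sqrt{2K}\leq\eta/4\,.
\end{equation}
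Throughout this subsection, $\cG\subseteq\cF$ is countable and $b\in(0,1]$. The constants do not depend on either. Our constructions use a point $u$ only through the sequence $(g(u))_{g\in\cG}$. We break ties using a fixed enumeration of $\cG$ and the lexicographic order of these sequences, so all the resulting maps are measurable.

The next lemma is the main step of the upper bound.
\begin{lemma}
\label{lemma:list}
There are an integer $m\leq(\delta H_\cG(b/3,\epsilon)+C)/b^2$ and a map from $\cU^m$ to lists of at most $C\,N_\cG([(1-\delta)b,3b],\epsilon)$ bets with values in $[-\kappa,\kappa]$, with the following property. Let $\nu$ be any probability measure, and let $f$ be in the $L^2(\nu)$-closure of $\cG$, with $b<\|f\|_\nu<2b$. If the $m$ points are i.i.d.\ from $\nu$, then with probability at least $1/2$ the list contains a bet $\widehat g$ with $\|\widehat g-f\|_\nu\leq\delta b$.
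\end{lemma}

We first prove the two approximation steps. Let $q(x)$ be the multiple of $\eta$ nearest to $x$, with ties rounded up.

\begin{lemma}[Coarse approximation]
\label{lemma:coarse}
For each $m\geq1$, there is a map from $(u_i,y_i)_{i\leq m}\in(\cU\times\eta\mathbb Z)^m$ to functions $\phi:\cU\to\R$ with the following property. If $f\in\cG$, the $u_i$ are i.i.d.\ from $\nu$, and $y_i=q(f(u_i))$, then $\E[\nu\{|\phi-f|>2\eta\}]\leq D/m$.
\end{lemma}
\begin{proof}
We use the one-inclusion theorem~\citep{HausslerLW94,AlonHHM21}. Suppose that a class of partially defined binary functions realizes all patterns on no set of more than $d$ points. Then there is a rule for predicting the label of a point from an unordered collection of labeled points, with the following guarantee. For any function in the class and any finite collection of points where it is defined, predicting each label from all the others makes at most $d$ mistakes.

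The grid $\Gamma:=q([-1,1])$ has at most $3/\eta$ elements. For $t\in\Gamma$ and $g\in\cG$, let $g^t(u)$ equal $1$ if $q(g(u))>t$, equal $0$ if $q(g(u))<t$, and be undefined otherwise. Values of $g$ with different labels differ by at least $\eta$. Suppose that $\{g^t:g\in\cG\}$ realizes all patterns on $n$ points, and take the uniform measure on them. The Gilbert--Varshamov bound gives $e^{n/8}$ bets at pairwise distance at least $\eta/2$. Their norms are at most $1$, and at most one has norm below $\eta/4$. Hence, $n\leq d:=8\ln(1+N(\eta/4,\eta/2))$.

For each $t$, discard the sample points with $y_i=t$, label the others by $\ind\{y_i>t\}$, and apply the one-inclusion rule. If no function realizes these labels, predict $0$. By exchangeability, the probability that $f^t$ is defined and mispredicted at a fresh point is at most $d/(m+1)$.

Let $\phi(u)$ be the smallest $t\in\Gamma$ whose prediction is $0$, or $\max\Gamma$ if there is none. If no prediction is wrong at $u$, then $\phi(u)\in\{q(f(u)),q(f(u))+\eta\}$, so $|\phi(u)-f(u)|\leq2\eta$. A union bound over $\Gamma$ completes the proof.
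\end{proof}

\begin{lemma}[Fine approximation]
\label{lemma:fine}
Fix $f\in\cG$, and set $r:=\delta b/20$ and $\psi_g:=\min\{|g-f|,4\eta\}$. Let $\widehat\nu$ be the empirical law of $m$ i.i.d.\ points from $\nu$, where $mb^2\geq\delta H_\cG(b/3,\epsilon)+1$. With probability at least $7/8$, every $g\in\cG$ such that
\begin{equation}
\label{eq:fit}
b/2\leq\|g\|_{\widehat\nu}\leq3b\qquad\text{and}\qquad\|g-f\|_{\widehat\nu}\leq r
\end{equation}
satisfies $\|\psi_g\|_\nu\leq10r$.
\end{lemma}
\begin{proof}
Put $t:=r/\eta=5b/(2\delta)$, so that
\begin{equation}
\label{eq:exponent}
mt^2/6\geq mb^2/\delta^2\geq H_\cG(b/3,\epsilon)+4\,.
\end{equation}
Denote the sample by $u_1,\ldots,u_m$, and let $\widehat\nu'$ be the empirical law of an independent copy $u_1',\ldots,u_m'$. For a fixed $g$ with $\|\psi_g\|_\nu>10r$, Chebyshev's inequality and $\psi_g\leq4\eta$ give
\[
\Pr\{\|\psi_g\|_{\widehat\nu'}<5r\}\leq\frac{16}9\cdot\frac{16\eta^2}{100mr^2}\leq\frac12\,.
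\]
Thus, the failure probability is at most twice the probability of the event $\mathcal B$ that some $g\in\cG$ satisfies both \eqref{eq:fit} and $\|\psi_g\|_{\widehat\nu'}\geq5r$.

Let $\lambda:=(\widehat\nu+\widehat\nu')/2$, and let $S$ be a maximal $(\lambda,\epsilon)$-separated subset of $\{h\in\cG:\|h\|_\lambda\geq b/3\}$, chosen as a function of $\lambda$. Consider the $2|S|$ functions $|h|$ and $\psi_h/(4\eta)$, for $h\in S$. They take values in $[0,1]$. We claim that, on $\mathcal B$, one of them, say $\xi$, satisfies
\begin{equation}
\label{eq:unbalanced}
\|\xi\|_{\widehat\nu'}\geq\max\{2\|\xi\|_{\widehat\nu},t\}\,.
\end{equation}
Indeed, a witness $g$ of $\mathcal B$ has $s:=\|g\|_\lambda\geq b/(2\sqrt2)\geq b/3$. By \eqref{eq:cover}, some $h\in S$ is within $3\epsilon s$ of $g$ under both $\widehat\nu$ and $\widehat\nu'$. There are two cases.
\begin{itemize}[leftmargin=*,itemsep=1pt,topsep=2pt]
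\item If $s\geq b/\eta$, then $\|g\|_{\widehat\nu}\leq s/10$, and therefore $\|g\|_{\widehat\nu'}\geq s$. So, $\|h\|_{\widehat\nu}\leq s/5$ and $\|h\|_{\widehat\nu'}\geq9s/10\geq t$. Take $\xi:=|h|$.
\item If $s<b/\eta$, then $3\epsilon s\leq r$ by \eqref{eq:small}. Since $|\psi_g-\psi_h|\leq|g-h|$, we get $\|\psi_h\|_{\widehat\nu}\leq2r$ and $\|\psi_h\|_{\widehat\nu'}\geq4r$. Take $\xi:=\psi_h/(4\eta)$.
\end{itemize}

Now exchange each $u_i$ with $u_i'$ independently with probability $1/2$. This preserves the joint law of the samples and leaves $\lambda$ and $S$ unchanged. For a fixed $\xi$, it also preserves $\Sigma:=\sum_i(\xi(u_i)^2+\xi(u_i')^2)$. Event \eqref{eq:unbalanced} requires $\Sigma\geq mt^2$ and
\[
\sum_{i=1}^m\bigl(\xi(u_i')^2-\xi(u_i)^2\bigr)\geq\tfrac35\Sigma\,.
\]
The terms of this sum have independent random signs, and their squares sum to at most $\Sigma$. By Hoeffding's inequality, \eqref{eq:unbalanced} has conditional probability at most $e^{-9mt^2/50}\leq e^{-mt^2/6}$. A union bound and \eqref{eq:exponent} give $2\Pr\{\mathcal B\}\leq4e^{-4}<1/8$.
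\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:list}]
Set $m_1:=\lceil K/b^2\rceil\leq2K/b^2$ and $m:=m_1+\lceil\delta H_\cG(b/3,\epsilon)/b^2\rceil$. Let $\nu_1$ be the empirical law of the first $m_1$ points, let $\nu_2$ be that of all $m$ points, and put $\overline\nu:=(\nu_1+\nu_2)/2$.

\emph{The list.}
Take a maximal $(\overline\nu,\epsilon)$-separated subset $S$ of $\{g\in\cG:(1-\delta)b\leq\|g\|_{\overline\nu}\leq3b\}$. Call a vector $y$ \emph{compatible} with $g\in S$ if
\[
y_i\in q\bigl([g(u_i)-\eta/4,\,g(u_i)+\eta/4]\bigr)\qquad(i\leq m_1)\,.
\]
For each compatible pair, let $\phi$ be the function that Lemma~\ref{lemma:coarse} assigns to $(u_i,y_i)_{i\leq m_1}$. Clip $g$ pointwise to $[\phi-2\eta,\phi+2\eta]$, then to $[-\kappa,\kappa]$, and put the result in the list.

\emph{Its size.}
Each $y_i$ has at most two possible values, and it must be $0$ if $|g(u_i)|<\eta/4$. Since $\|g\|_{\nu_1}^2\leq18b^2$, the number of remaining indices is at most $16m_1\|g\|_{\nu_1}^2/\eta^2\leq576K/\eta^2$. So, the list has at most $2^{576K/\eta^2}|S|$ members.

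\emph{Its accuracy.}
Suppose first that $f\in\cG$. Let $\phi$ be the function obtained from the labels $q(f(u_i))$, $i\leq m_1$. With probability at least $1/2$, all of the following hold:
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=1pt,topsep=2pt]
\item $\bigl|\|f\|_{\nu_j}^2-\|f\|_\nu^2\bigr|\leq\delta\|f\|_\nu^2$ for $j=1,2$;
\item $\nu\{|\phi-f|>2\eta\}\leq8D/m_1$;
\item the conclusion of Lemma~\ref{lemma:fine} for $\widehat\nu=\nu_2$.
\end{enumerate}
Indeed, (a) fails with probability at most $2/(\delta^2K)\leq1/32$ by Chebyshev's inequality. Event (b) fails with probability at most $1/8$ by Markov's inequality, and so does (c) by Lemma~\ref{lemma:fine}.

By (a), the norms of $f$ under $\nu_1$, $\nu_2$, and $\overline\nu$ lie in $[(1-\delta)b,2.1b]$. By \eqref{eq:cover}, some $g\in S$ has $\|g-f\|_{\overline\nu}\leq3\epsilon b$, and hence $\|g-f\|_{\nu_j}\leq5\epsilon b$ for $j=1,2$. Using \eqref{eq:small},
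\[
\max_{i\leq m_1}\ |g(u_i)-f(u_i)|\leq5\epsilon b\sqrt{m_1}\leq\eta/4\,.
\]
So, the labels of $f$ are compatible with $g$, and the corresponding clipped bet $\widehat g$ is in the list. Also, $g$ satisfies \eqref{eq:fit} under $\nu_2$, again by \eqref{eq:small}.

Where $|\phi-f|\leq2\eta$, both clipping intervals contain $f$, and the first has length $4\eta$. There, $|\widehat g-f|\leq\psi_g$. Elsewhere, $|\widehat g-f|\leq2$. By (b) and (c),
\[
\|\widehat g-f\|_\nu^2\leq\frac{\delta^2b^2}4+\frac{32D}{m_1}\leq\frac34\delta^2b^2\,.
\]
For $f$ in the closure of $\cG$, apply this argument to some $f'\in\cG$ with $b<\|f'\|_\nu<2b$ and $\|f'-f\|_\nu\leq\delta b/10$.
\end{proof}

\subsection{Betting on the lists}

We first relate distance to growth. Let $Q\in\cQ(\cF)$, and let $g$ take values in $[-\kappa,\kappa]$. Since $\kappa<1$, the function $t\mapsto\ell_Q(f_Q+t(g-f_Q))$ is smooth on a neighborhood of $[0,1]$, and its derivative vanishes at the maximizer $t=0$. On $[0,1]$, its second derivative is $-\E_Q[(g-f_Q)^2Z^2/Y^2]$ for a random variable $Y\in[1-\kappa,2]$. With $\Lambda:=4/(1-\kappa)^2$, Taylor's theorem gives
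\[
\frac{v_Q}8\|g-f_Q\|_{\nu_Q}^2\leq\lstar_Q-\ell_Q(g)\leq\frac{\Lambda v_Q}8\|g-f_Q\|_{\nu_Q}^2\,.
\]
Applying this also to $g=0$, we obtain
\begin{equation}
\label{eq:growth}
\lstar_Q\leq\frac{\Lambda v_Qb_Q^2}8,\qquad\text{and}\qquad
\ell_Q(g)\geq(1-\Lambda\delta^2)\lstar_Q\quad\text{if }\|g-f_Q\|_{\nu_Q}\leq\delta b_Q\,.
\end{equation}

\begin{lemma}
\label{lemma:betting}
Assume that $H(b,\epsilon)$ is always finite. Let $0<\delta\leq1/(3\Lambda)$, and take $\epsilon$ from \eqref{eq:parameters}. Consider countably many triples $(\cG_k,b_k,\pi_k)$, where $\cG_k\subseteq\cF$ is countable, $b_k\in(0,1]$, $\pi_k>0$, and $\sum_k\pi_k\leq1$. There is a deterministic betting strategy such that
\[
\lstar_Q\,\E_Q[\tau_\alpha]\leq(1+\delta)\left(L+\ln\frac{N_{\cG_k}([(1-\delta)b_k,3b_k],\epsilon)}{\pi_k}\right)+\Lambda\delta H_{\cG_k}(b_k/3,\epsilon)+C
\]
for all $\alpha$, $k$, and $Q\in\cQ(\cF)$ such that $b_k<b_Q<2b_k$ and $f_Q$ is in the $L^2(\nu_Q)$-closure of $\cG_k$.
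\end{lemma}
\begin{proof}
We construct a randomized strategy and then average it. Let $\omega_1,\omega_2,\ldots$ be independent uniform variables on $[0,1]$, and keep $U_n$ when $\omega_n\leq Z_n^2$. Under $Q$, the kept points are i.i.d.\ from $\nu_Q$, and the mean waiting time for each is $1/v_Q$.

Let $m_k$ and $M_k$ be the sample size and the integer bound on the list size in Lemma~\ref{lemma:list}, applied to $(\cG_k,b_k)$. For each $k$, split the kept points into consecutive blocks of length $m_k$. Give the $j$th block $M_k$ accounts, each with initial wealth $\pi_k2^{-j}/M_k$. These accounts bet zero until the block is complete. Afterwards, each member of the block's list is played forever by one of them. Unused accounts and unallocated wealth always bet zero.

Let $\Wealth_n^\omega$ be the total wealth, and let $\Wealth_n$ be its average over $\omega$ with the observations fixed. This is the wealth of a deterministic strategy, whose bet is the wealth-weighted average of the accounts' bets. Let $\tau_\alpha$ be its rejection time.

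Fix $Q$ and $k$ as in the statement. Let $J$ be the first block whose list contains a bet within $\delta b_k$ of $f_Q$ in $L^2(\nu_Q)$. Let $g$ be the first such bet, and let $\sigma$ be the round in which block $J$ is completed. The blocks, together with their durations, are i.i.d. Hence, Lemma~\ref{lemma:list} gives $\E[J]\leq2$, and Wald's identity gives $\E[\sigma]\leq2m_k/v_Q$. By \eqref{eq:growth} and $b_Q<2b_k$,
\begin{equation}
\label{eq:waiting}
\lstar_Q\,\E[\sigma]\leq\Lambda m_kb_k^2\leq\Lambda\delta H_{\cG_k}(b_k/3,\epsilon)+C\,.
\end{equation}

Put $T:=\min\{\tau_\alpha,n\}$. Retaining only the account that plays $g$, we have
\[
\ln\Wealth_T^\omega\geq\ln\frac{\pi_k}{M_k}-J\ln2+\sum_{i=1}^n\ind\{\sigma<i\leq T\}\ln(1+g(U_i)Z_i)\,.
\]
The event $\{\sigma<i\leq T\}$, and the bet $g$ on this event, are determined before round $i$. By \eqref{eq:growth}, the sum has expectation at least $(1-\Lambda\delta^2)\lstar_Q(\E[T]-\E[\sigma])$.

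On the other hand, $T$ does not depend on $\omega$, and wealth at most doubles in a round. Jensen's inequality gives $\E[\ln\Wealth_T^\omega]\leq\E[\ln\Wealth_T]\leq L+\ln2$. Since $1/(1-\Lambda\delta^2)\leq1+\delta$, we conclude that
\[
\lstar_Q\,\E[T]\leq(1+\delta)\left(L+\ln\frac{M_k}{\pi_k}+3\ln2\right)+\lstar_Q\,\E[\sigma]\,.
\]
Use \eqref{eq:waiting} and let $n\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Fix $\delta\leq1/(3\Lambda)$ and the corresponding $\epsilon$. Define
\[
b_k:=(1-\delta)^k,\qquad n_k:=N_\cF([b_{k+1},3b_k],\epsilon),\qquad s_k:=1+\sum_{i=1}^kn_i,\qquad\pi_k:=\frac{\delta n_k}{s_k^{1+\delta}}\,.
\]
Then $\sum_{k\geq1}\pi_k\leq\delta\int_1^\infty x^{-1-\delta}\,\mathrm dx=1$. We apply Lemma~\ref{lemma:betting} with $\cG_k:=\cF_0$, for those $k\geq1$ with $n_k>0$.

The numbers $n_i$ can be attained by different measures, so we need to compare their sum with $N_k:=N(b_{k+1},\epsilon)$. Fix $i\leq k$, and take a $(\nu,\epsilon)$-separated set $S$ of size $n_i$ with norms in $[b_{i+1},3b_i]\subseteq[b_{i+1},4b_{i+1}]$. Put $\gamma:=\log_8(1/(1-\delta))\leq1$, and consider the sets $8^{-j}S$ for integers $0\leq j\leq\gamma(k-i)$. They belong to $\cF$ by closure under shrinking, and their norms are at least $b_{k+1}$. Norms in different sets differ by a factor of at least $2$, so the union is $(\nu,\epsilon)$-separated. There are at least $\gamma(k-i+1)/2$ sets, which gives
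\begin{equation}
\label{eq:layers}
n_i\leq\frac{2N_k}{\gamma(k-i+1)}\qquad(i\leq k)\,.
\end{equation}
Summing over $i$ yields $s_k\leq1+(2/\gamma)N_k(1+\ln k)$. Applying \eqref{eq:layers} to one fixed $i_0$ with $n_{i_0}\geq1$ also yields $k\leq i_0+2N_k/\gamma$. Therefore,
\[
\ln s_k\leq(1+\delta)H(b_{k+1},\epsilon)+C,\qquad\text{and so}\qquad
\ln\frac{n_k}{\pi_k}\leq(1+\delta)^2H(b_{k+1},\epsilon)+C\,.
\]

Given $Q$, choose $k\geq1$ with $b_k<b_Q\leq b_{k-1}$. Then $n_k\geq1$, $b_{k+1}\geq(1-2\delta)b_Q$, and $b_k/3\geq b_Q/4$. Since $H$ is nonincreasing in its first argument and $(1+\delta)^3\leq1+4\delta$, Lemma~\ref{lemma:betting} gives
\[
\lstar_Q\,\E_Q[\tau_\alpha]\leq(1+\delta)L+H\bigl((1-2\delta)b_Q,\epsilon\bigr)+(4+\Lambda)\delta H(b_Q/4,\epsilon)+C\,.
\]

Finally, average the strategies for $\delta=2^{-l}/(3\Lambda)$, $l\geq1$, with weights $2^{-l}$. The average rejects at level $\alpha$ no later than the $l$th strategy does at level $2^{-l}\alpha$. Given $\zeta$, choose $l$ so that $(4+\Lambda)\delta\leq\zeta$, and absorb the change of level into $C$. \qed

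\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:lipschitz}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Necessity.}
We allow a general nonnegative function $\widetilde c(Q)$ in place of $c(b_Q)$ in \eqref{eq:attain}, since Corollary~\ref{cor:halfspaces} will need this. Fix $\epsilon$, put $B:=32/\epsilon^2$, and let $0<\zeta<1/B$. Attainability gives $L_0$ such that $\lstar_Q\E_Q[\tau_\alpha]\leq(1+\zeta)(L+\widetilde c(Q))$ for all $Q$ and all $L\geq L_0$. For any $\nu$ and any $(\nu,\epsilon)$-separated $S\subseteq\cF$ with $|S|\geq2$, apply Theorem~\ref{thm:lower} at $L=L_0+B\ln|S|$. Rearranging gives
\begin{equation}
\label{eq:necessary}
(1-\zeta B)\ln|S|\leq(1+\zeta)\max_{f\in S}\ \widetilde c(Q_f)+\zeta L_0+\frac32\,.
\end{equation}
Now take $\widetilde c(Q)=c(b_Q)$. If all the norms in $S$ are at least $b$, the maximum is at most $c(b)$. Hence, $\limsup_{b\downarrow0}H(b,\epsilon)/c(b)\leq(1+\zeta)/(1-\zeta B)$. Let $\zeta\downarrow0$.

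\emph{Sufficiency.}
Suppose that $a(\cF,c)\leq1$. By monotonicity, $H$ is always finite, and for all $\epsilon$ and $\zeta>0$ we have $H(b,\epsilon)\leq(1+\zeta)c(b)+C$ on $(0,1]$. The strategy of Theorem~\ref{thm:upper}, which does not depend on $c$, satisfies
\[
\lstar_Q\,\E_Q[\tau_\alpha]\leq(1+\zeta)\bigl[L+c((1-\zeta)b_Q)+\zeta c(b_Q/4)\bigr]+C\,.
\]
Iterating the last condition on a cost shows that $\limsup_{b\downarrow0}c(b/4)/c(b)<\infty$. Thus, for any $\zeta'>0$, a sufficiently small $\zeta$ makes the right side at most $(1+\zeta')(L+c(b_Q))+C$. Divide by $L+c(b_Q)$, let $\alpha\downarrow0$, and then let $\zeta'\downarrow0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lipschitz}]
Members of a separated set with norms at least $b$ are at uniform distance at least $\epsilon b$. The logarithm of the packing number of $\cF$ at uniform distance $r$ is at most $C_dr^{-d}$~\citep{KolmogorovT59}. So, $H(b,\epsilon)\leq C_d(\epsilon b)^{-d}$.

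Conversely, let $\epsilon\leq1/4$, $b\leq\kappa/2$, and $r:=4\epsilon b$. Let $\nu$ be uniform on a grid with spacing $r$ and at least $r^{-d}$ points. Every function from the grid to $\{b,b+r\}$ extends to a member of $\cF$, with norm in $[b,2b]$. The Gilbert--Varshamov bound supplies $\exp(r^{-d}/8)$ of them at pairwise distance at least $r/2=2\epsilon b$. So, $H(b,\epsilon)\geq(4\epsilon b)^{-d}/8$. It follows that $a(\cF,c)=0$ if $b^dc(b)\to\infty$, and $a(\cF,c)=\infty$ otherwise.
\end{proof}

\section{Proofs of Section~\ref{sec:subgroups}}
\label{app:subgroups}

The \emph{trace} of a set on a finite collection of points is its intersection with them. A family of VC dimension $d$ has at most $(m+1)^d$ traces on $m$ points~\citep{Sauer72}. Halfspaces in $\R^d$ have at most $C_dm^{\lfloor d/2\rfloor}k^{\lceil d/2\rceil}$ traces of size at most $k$, for $k\geq1$~\citep{ClarksonS89}. The sampling argument of \citet{Dudley78} converts these counts into packing bounds.

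\begin{lemma}
\label{lemma:packing}
Fix $\rho,\zeta\in(0,1)$. Suppose that $M$ sets in $\cA$ have $\nu$-mass at most $p\in(0,1]$, and that their pairwise symmetric differences have mass at least $\rho p$. If $\cA$ has VC dimension at most $d$, then $M\leq Cp^{-d-\zeta}$. If $\cA$ consists of halfspaces in $\R^d$, then $M\leq Cp^{-\lfloor d/2\rfloor-\zeta}$. The constant depends only on $d,\rho,\zeta$.
\end{lemma}
\begin{proof}
Assume $M\geq2$, and draw $m:=\lceil3\ln M/(\rho p)\rceil$ points from $\nu$. Two of the sets have the same trace with probability at most $\binom M2M^{-3}\leq1/4$. Each set contains more than $4mp$ points with probability at most $1/4$, so more than half of the sets do so with probability at most $1/2$. Hence, some sample has at least $M/2$ distinct traces of size at most $4mp$. Since $1\leq mp\leq C\ln M$, the two counts give $M\leq C(\ln M)^dp^{-d}$ and $M\leq C(\ln M)^dp^{-\lfloor d/2\rfloor}$, respectively. Bound $(\ln M)^d$ by a constant times a small power of $M$, and rearrange.
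\end{proof}

\paragraph{Binning a separated set.}
Let $S\subseteq\cF_\cA$ be $(\nu,\epsilon)$-separated, with norms at least $b$. Each member $\beta\ind_A$ has $|\beta|\in[b,1]$ and $\nu(A)\in[b^2,1]$. Divide the values of $\beta$ into \emph{amplitude bins}, in which the sign is constant and ratios are at most $1+\epsilon/2$. Divide the masses into dyadic \emph{mass bins} $(p/2,p]$. There are at most $C\ln(e/b)$ bins of each kind. If $f=\beta\ind_A$ and $f'=\beta'\ind_{A'}$ are distinct members of $S$ that share both bins, then
\[
\epsilon\max\{\|f\|_\nu,\|f'\|_\nu\}\leq\|f-f'\|_\nu\leq|\beta|\sqrt{\nu(A\triangle A')}+\frac\epsilon2\|f'\|_\nu\,.
\]
It follows that $\nu(A\triangle A')\geq\epsilon^2\nu(A)/4\geq\epsilon^2p/8$. Thus, Lemma~\ref{lemma:packing} applies within each pair of bins, with $\rho=\epsilon^2/8$.

\begin{proof}[Proof of Theorem~\ref{thm:regimes}]
A shattered set of $n$ points gives a star of size $n$, so the four cases are exclusive and exhaustive. By Theorem~\ref{thm:main}, it suffices to estimate $H$.

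\emph{Upper bounds.}
In case (iii), summing Lemma~\ref{lemma:packing} over the bins gives $N(b,\epsilon)\leq Cb^{-2d-2\zeta}\ln^2(e/b)$ for every $\zeta\in(0,1)$.

In cases (i) and (ii), let $s$ be the size of the largest star. The VC dimension is at most $s$. Consider the sets in one pair of bins, and let $B$ be their union. In a minimal subfamily with union $B$, each set has a point that belongs to no other. This subfamily forms a star, so $\nu(B)\leq sp$. Under $\nu(\cdot\mid B)$, the symmetric differences have mass at least $\epsilon^2/(8s)$. Lemma~\ref{lemma:packing}, applied to this measure with $p=1$, bounds the number of sets by a constant. Therefore, $N(b,\epsilon)\leq C\ln^2(e/b)$.

In case (i), only a bounded number of mass bins can be occupied. To see this, take one set from every other occupied bin, in increasing order of mass. The masses of the resulting sets $A_1,\ldots,A_n$ more than double at each step, so there are points $u_j\in A_j\setminus\bigcup_{i<j}A_i$. Color each pair $i<j$ according to whether $u_i\in A_j$. A monochromatic set of indices is a chain or a star, so Ramsey's theorem bounds $n$. Thus, $N(b,\epsilon)\leq C\ln(e/b)$.

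\emph{Lower bounds.}
Each of the following families is $(\nu,1/2)$-separated.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt,topsep=2pt]
\item Let $\nu$ be a point mass in some $A\in\cA$. The $n$ bets $\kappa2^{-i}\ind_A$, $1\leq i\leq n$, have norms at least $\kappa2^{-n}$.
\item On a chain of size $n$, choose $\nu$ with $\nu(A_j)=4^{j-n}$. The $n^2$ bets $\kappa2^{-i}\ind_{A_j}$, $1\leq i,j\leq n$, have norms at least $\kappa4^{-n}$. Two bets with the same $j$ have norms differing by a factor of at least $2$. Two bets with different $j$ make an angle whose cosine is at most $1/2$. Either property implies separation.
\item Let $\nu$ be uniform on a star of size $n$. The $n$ bets $\kappa\ind_{A_j}$ are orthogonal and have norm $\kappa/\sqrt n$.
\item Let $\nu$ be uniform on a shattered set of size $n$. The Gilbert--Varshamov bound gives $e^{n/8}$ bets $\kappa\ind_A$ at pairwise distance at least $\kappa/2$. Discard the one, if any, with norm below $\kappa/4$.
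\end{enumerate}
In the first three cases, take the largest $n$ for which the stated norm bound is at least $b$. In the last, letting $n\to\infty$ gives $H(\kappa/4,1/2)=\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:halfspaces}]
Put $s:=\lfloor d/2\rfloor\geq1$. The indicator of a closed halfspace is a pointwise limit of indicators of halfspaces with rational coefficients. So, $\cF_\cA$ is a model. Its entropy is finite by Theorem~\ref{thm:regimes}.

\emph{Upper bound.}
Fix $\delta\leq1/(3\Lambda)$. For $i\geq1$, let $\cG_i$ consist of the bets $\beta\ind_A\in\cF_\cA$ with rational parameters and $2^{-i}<|\beta|\leq2^{1-i}$. Apply Lemma~\ref{lemma:betting} to the triples $(\cG_i,b_{i,k},\pi_{i,k})$, where
\[
b_{i,k}:=2^{1-i}(2/3)^k,\qquad\pi_{i,k}\propto i^{-1-\delta}k^{-2}\qquad(i,k\geq1)\,.
\]
Given $Q$, choose $i$ with $2^{-i}<|\beta_Q|\leq2^{1-i}$, and then $k$ with $b_{i,k}<b_Q\leq\frac32b_{i,k}$. Since $b_Q=|\beta_Q|\sqrt{p_Q}$, we have $\sqrt{p_Q}\leq3(2/3)^k$. Hence,
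\[
\ln(1/\pi_{i,k})\leq(1+\delta)\LL(|\beta_Q|)+\delta\ln(1/p_Q)+C\,.
\]
Under any measure, a member of $\cG_i$ with norm at least $b_{i,k}/3$ is supported on a halfspace of mass at least $(2/3)^{2k}/9\geq p_Q/81$. Also, $\cG_i$ meets a bounded number of amplitude bins. Summing Lemma~\ref{lemma:packing} over the mass bins gives
\[
H_{\cG_i}(b_{i,k}/3,\epsilon)\leq(s+\delta)\ln(1/p_Q)+C\,.
\]
This bounds both entropy terms in Lemma~\ref{lemma:betting}. We obtain
\[
\lstar_Q\,\E_Q[\tau_\alpha]\leq(1+C'\delta)\bigl[L+\LL(|\beta_Q|)+s\ln(1/p_Q)\bigr]+C,
\]
where $C'$ depends only on $\kappa$. Average over a sequence $\delta\downarrow0$, as in the proof of Theorem~\ref{thm:upper}.

\emph{Lower bound.}
Theorem~\ref{thm:lower}, applied to a fixed separated pair, shows that the coefficient of $L$ must be at least $1$. Suppose that $\widetilde c(Q)=a_1\LL(|\beta_Q|)+a_2\ln(1/p_Q)$ is attained, with $a_1,a_2\geq0$.

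Family (i) in the preceding proof has $n$ members, all with $p_Q=1$ and $\LL(|\beta_Q|)\leq\ln n+C$. In \eqref{eq:necessary}, let $n\to\infty$ and then $\zeta\downarrow0$. This gives $a_1\geq1$.

Next, let $\nu$ be uniform on the points $(x,x^2,\ldots,x^d)$, $x=1,\ldots,n$. For each $I\subseteq\{1,\ldots,n\}$ of size $s$, the inequality $\prod_{j\in I}(x-j)^2\leq0$ is affine in these coordinates. It defines a halfspace $A_I$ containing exactly the points indexed by $I$. The $\binom ns$ bets $\kappa\ind_{A_I}$ have $p_Q=s/n$, and they are $(\nu,\epsilon)$-separated for $\epsilon=\min\{1/2,\sqrt{2/s}\}$. The same limits in \eqref{eq:necessary} give $a_2\geq s$.
\end{proof}

\section{Proof of Theorem~\ref{thm:order}}
\label{app:order}

Fix $\delta\in(0,1)$. For small $\alpha$, put $T:=\lfloor(1-\delta)L/\kl(p\beta)\rfloor\geq1$, and let $R_1,R_2,\ldots$ be the sets defining $\tau_\alpha$. We also write $R_n$ for the event that the first $n$ observations belong to this set.

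\paragraph{A homogeneous subchain.}
Order the points of a chain by their indices. For $n\leq T$, color each subset $u_1<\cdots<u_n$ by the set
\[
\bigl\{z\in\{-1,1\}^n:(u_i,z_i)_{i\leq n}\in R_n\bigr\}\,.
\]
Let $K\geq\max\{2^T,T^2/\alpha\}$ be an integer. Starting from a sufficiently long chain and applying Ramsey's theorem for each $n\leq T$, we find a subchain $V$ of size $2K$ whose $n$-subsets all have the same color $D_n$. By order invariance, for distinct points of $V$, the event $R_n$ occurs exactly when the payoffs, sorted by their side information, belong to $D_n$.

\paragraph{The alternative.}
Some $A\in\cA$ contains the lower half of $V$ and none of the upper half. Let $U$ be uniform on the lower half with probability $p$, and uniform on the upper half otherwise. Together with $\E[Z\mid U]=\beta\ind_A(U)$, this defines $Q\in\cQ_{\beta,p}$.

Let $\mu_n$ be the law of the first $n$ payoffs sorted by side information, with ties broken by time. Under $\mu_n$, a $\mathrm{Binomial}(n,p)$ number of independent signs with mean $\beta$ is followed by independent fair signs. A tie has probability at most $T^2/K\leq\alpha$, so
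\begin{equation}
\label{eq:sorted}
\Pr_Q\{R_n\}\leq\mu_n(D_n)+\alpha\qquad(n\leq T)\,.
\end{equation}

\paragraph{The bisection.}
Maintain an interval of $V$, initially all of $V$. In round $n\leq T$, let $U_n$ be a median of the interval. After $Z_n$ is drawn, mark the round \emph{low} with probability
\[
\frac{p(1+\beta Z_n)}{1+p\beta Z_n}\in[0,1],
\]
and \emph{high} otherwise. After a low round, retain the points of the interval above $U_n$. After a high round, retain those below it. Since $|V|\geq2^{T+1}$, the interval is never empty. The chosen points are distinct, and every low point is below every high point. After round $T$, keep the side information constant.

Let $P$ be the resulting law when each $Z_n$ is a fresh fair sign, so that $P\in\cP_0$. Let $P'$ be the law when each $Z_n$ is a fresh sign with mean $p\beta$. Under $P'$, the pairs of marks and payoffs are i.i.d., with
\[
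\Pr_{P'}\{\text{low},\,Z=z\}=p\,\frac{1+\beta z}2,\qquad\Pr_{P'}\{\text{high},\,Z=z\}=\frac{1-p}2\,.
\]
The marks determine the order of the points. Hence, the sorted payoffs have law $\mu_n$, and $\mu_n(D_n)=\Pr_{P'}\{R_n\}$.

\paragraph{Change of measure.}
The log likelihood ratio of $P'$ to $P$ is $G_n:=\sum_{i\leq n}\ln(1+p\beta Z_i)$. Under $P'$, it is a sum of bounded i.i.d.\ variables, with mean $n\kl(p\beta)\leq(1-\delta)L$ for $n\leq T$. Since $T=O(L)$, Hoeffding's inequality gives $\Pr_{P'}\{G_n>(1-\delta/2)L\}\leq\alpha^\gamma$, where $\gamma>0$ depends only on $\delta,p,\beta$. Validity gives $\Pr_P\{R_n\}\leq\alpha$. Therefore,
\[
\Pr_{P'}\{R_n\}\leq e^{(1-\delta/2)L}\,\Pr_P\{R_n\}+\alpha^\gamma\leq\alpha^{\delta/2}+\alpha^\gamma\,.
\]
Summing \eqref{eq:sorted} over $n\leq T$, we obtain $\Pr_Q\{\tau_\alpha\leq T\}\leq T(\alpha+\alpha^{\delta/2}+\alpha^\gamma)$, which tends to zero with $\alpha$. Thus, $\E_Q[\tau_\alpha]\geq(1-o(1))T$, and letting $\delta\downarrow0$ proves the first claim.

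For the second, $c(b_Q)=c(\beta\sqrt p)$ is constant on $\cQ_{\beta,p}$. So, the left side of \eqref{eq:attain} is at least $p\kl(\beta)/\kl(p\beta)\geq1/p$ for every $p\in(0,1)$. \qed

\end{document}
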